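# Learning Linear Predictors in Optimal Memory: From the ℓ₁-Ball to All Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to learn a norm-bounded linear predictor online. For every symmetric norm on the weights, every symmetric set of examples, and essentially every budget of $S$ bits below the dimension, we give the minimax regret under Lipschitz convex losses up to polylogarithmic factors. The optimum is attained in time nearly linear in the number of non-zero entries of the data. For the ℓ₁-ball, $T$ examples with $k$ non-zero features each, and $S\ge k$, the regret is $\tilde\Theta(\sqrt T+T\sqrt k/S)$. In particular, $\tilde\Theta(k+\sqrt{kT})$ bits are necessary and sufficient to match the regret of exponentiated gradient on a large dictionary. For dual ℓ_p and ℓ_q balls with $q\ge2$ in high dimension, average regret $\epsilon$ is attainable exactly when $S,T\gtrsim\epsilon^{-2}$ and $ST\gtrsim\epsilon^{-q}$, again up to polylogarithmic factors.

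## 1. Introduction

Many linear models are trained over a dictionary of $n$ features of which only $k\ll n$ occur in any one example. We would like a learner for such data to have three properties. Its regret should barely depend on $n$, an update should cost about $k$ operations, and it should store only a small part of the dictionary. Exponentiated gradient (EG) (Kivinen & Warmuth, 1997) has the first two properties, but it keeps a weight for every feature it has seen. Duchi et al. (2008) showed how to perform a gradient step followed by an ℓ₁ projection in $O(k\log n)$ time while storing only the non-zero weights. In their online text experiment this method beat EG with about 5% of its weights non-zero. Truncated gradient (Langford et al., 2009) pursues the same goal. These works leave open how small a learner can be before its regret must suffer, and how the answer depends on the norm and on the sparsity of the data.

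The closest known results concern competing with the best *single* one of $n$ experts. Srinivas et al. (2022) proved that $S$ bits force regret $\Omega(\sqrt{nT/S})$. Building on Peng and Zhang (2023), Peng and Rubinstein (2023) matched this bound against an oblivious adversary and asked for the tradeoff in structured problems. Braverman et al. (2026) study a sliding-window version. These bounds are polynomial in $n$. They also do not directly extend to the ℓ₁-ball by linearizing the loss. A subgradient depends on the learner's own prediction, and Peng and Rubinstein show that adaptive losses require about $\sqrt n$ memory in general. For linear models, feature hashing (Weinberger et al., 2009) handles the Euclidean geometry. Steinhardt and Duchi (2015) study memory-bounded sparse regression under a stochastic model, and Tai et al. (2018) recover the large weights of an ℓ₂-regularized classifier from a sketch.

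We give a single formula for the optimal tradeoff in every geometry that is invariant under permutations and sign changes of the features (Theorem 1). It covers, among others, the ℓ_p, elastic-net and ordered weighted ℓ₁ balls. Table 1 lists three consequences.

| Weights | Examples | Minimax regret divided by $T$ |
|---|---|---|
| ℓ₁-ball | $k$-sparse, entries in $[-1,1]$ | $T^{-1/2}+\min\{1,\sqrt{k/(ST)}\}+\sqrt{\min\{k,S\}}/S$ |
| ℓ₁-ball | ℓ_q-ball | $T^{-1/2}+(ST)^{-1/q}+S^{-1/2-1/q}$ |
| ℓ_p-ball, $1/p+1/q=1$ | ℓ_q-ball | $T^{-1/2}+(ST)^{-1/q}+S^{-1/2}$ |

*Table 1. Rates with $S$ bits, up to polylogarithmic factors. In the last two rows $2\le q<\infty$ and $n\ge 2ST$.*

We begin with an algorithm for the ℓ₁-ball. It samples occurrences of features and passes each sample through a sequence of increasingly long tests. At each test a small random fraction of the samples takes part in prediction, and the others are only observed. The first group keeps the number of samples that pass small. The second group is independent of the subgradients, so an important feature cannot evade it. We then use sorting, subsampling and hashing to handle every symmetric geometry. Finally we prove a matching lower bound and work out the examples. Our results are theoretical, and we have not optimized the logarithmic factors.

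## 2. Notation and Problem Setting

Let $N=100nT$. The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\ln N$. We write $\|\mathbf v\|_0$ for the number of non-zero entries of $\mathbf v$, and $\mathbf 1_k$ for the vector with $k$ ones followed by zeros. The interval $(s,e]$ consists of the rounds $s+1,\dots,e$.

A non-empty compact subset of $\mathbb R^n$ is *symmetric* if it is invariant under permutations of the coordinates and contains, along with any $\mathbf v$, every $\mathbf v'$ with $|v_i'|\le|v_i|$ for all $i$. We are given a symmetric set $X$ and a convex symmetric set $W$. A sequence of examples $\mathbf x_t\in X$ and convex 1-Lipschitz losses $\ell_t:\mathbb R\to\mathbb R$ is fixed in advance. On round $t$ the learner sees $\mathbf x_t$, predicts any real number $\hat y_t$, and then sees $\ell_t$. Its regret is

$$\mathbb E\sum_{t=1}^T\ell_t(\hat y_t)-\min_{\mathbf u\in W}\sum_{t=1}^T\ell_t(\mathbf u\cdot\mathbf x_t).$$

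Its *memory* is the number of bits that it carries from one round to the next. Our algorithms pay for their random seeds. Our lower bound allows a free random tape, a free clock and unlimited computation.

The two sets enter only through

$$\alpha(k)=\max\{a:a\mathbf 1_k\in X\},\qquad \beta(m)=\max\{a:a\mathbf 1_m\in W\},$$

whose values at powers of two are fixed parameters of the learner. Both functions are non-increasing. Averaging over permutations shows that $m\beta(m)$ is non-decreasing. For $S$ a power of two, define

$$\tau(k,m)=\begin{cases}m\max\{1,k/S\}& m\le S\\ \infty& m>S,\end{cases}\qquad F(k,m)=\sqrt{\min\{k,m\}\;T\,\min\{T,\tau(k,m)\}},$$

$$R_S=\max_{b,k,m}\; b\,\alpha(bk)\,\beta(bm)\,F(k,m). \tag{1}$$

The maximum is over powers of two $b,k,m\ge1$ with $b\max\{k,m\}\le n$. Informally, $\tau(k,m)$ is the time needed to learn $m$ relevant features from $k$-sparse examples, and $b$ is the number of copies of each feature.

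**Theorem 1.** *Let $S\le n/2$ be a power of two.*

*(a) There is a learner with $\tilde O(S)$ bits of memory and regret $\tilde O(R_S)$ on every sequence. It evaluates one subgradient per round and runs in expected total time $\tilde O(T+\sum_t\|\mathbf x_t\|_0)$.*

*(b) For an absolute constant $C$, every learner with at most $S/(C\ln^2N)$ bits has regret at least $R_S/(C\ln^2N)$ on some sequence with hinge losses.*

The gap between the two budgets is harmless, because $R_S/2\le R_{2S}\le R_S$ whenever $4S\le n$. Indeed, doubling $S$ reduces $\tau$ by at most a factor of two unless $m=2S$. In that case we replace $(b,k,m)$ by $(\max\{1,b/2\},k,2m)$, which loses at most a factor of two. Hence the minimax regret with exactly $S$ bits is $\tilde\Theta(R_S)$ for $\operatorname{polylog}N\le S\le n/\operatorname{polylog}N$.

Our algorithms play the following *linear game*. After predicting, the learner receives $c_t\in[-1,1]$, and it aims to bound

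$$\mathrm{Reg}(\mathbf u)=\sum_t c_t(\mathbf u\cdot\mathbf x_t-\hat y_t).$$

If $-c_t$ is a subgradient of $\ell_t$ at $\hat y_t$, then $\mathrm{Reg}(\mathbf u)$ bounds the excess loss over $\mathbf u$. The examples remain fixed in advance, but $c_t$ may depend on $\hat y_1,\dots,\hat y_t$ and on randomness independent of the learner's. We condition on that outside randomness whenever we analyze a single learner.

## 3. Learning over the ℓ₁-Ball

In this section and the next two, $\mathbf x_t\in[-1,1]^n$ and $\|\mathbf x_t\|_0\le k$. A *signed feature* is a pair $f=(i,\sigma)$ with $\sigma=\pm1$, and $x_{t,f}=\sigma x_{t,i}$. Let $V_f(I)$ count the rounds $t\in I$ with $x_{t,f}\ne0$, and let $V_i$ be this count for feature $i$ over all rounds.

The algorithm has one parameter $\lambda\in[1,T]$. Let $h=\lceil14\ln N\rceil$, and let $J\ge1$ be the least integer with $h^J\ge\lambda$. Then $h^J\le h\lambda$ and $J\le h/14$. For *levels* $j=0,\dots,J$ we define a threshold, a step size, a lifetime and a sampling rate:

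$$\lambda_j=h^{j+2},\qquad \eta_j=h^{-j-1},\qquad T_j=\lceil Th^{j+1-J}\rceil,\qquad q_j=h^{-j-J}.$$

Since $Th^{1-J}\ge1$, we have $T_j\le2Th^{j+1-J}$.

The state is a collection of *tokens* $(f,j,v)$, each consisting of a signed feature, a level and a score. A token is either *active* or *hidden*. The pseudo-code is in Fig. 1.

> INPUT: a scalar $\lambda\in[1,T]$
> INITIALIZE: no tokens
>
> PROCEDURE ENTER$(f,j)$: create the token $(f,j,0)$. If $j=J$, make it active. Otherwise make it active with probability $1/h$, and hidden with the remaining probability.
>
> FOR $t=1,\dots,T$:
> 1. RECEIVE $\mathbf x_t$ and compute $r_t=N^{-2}\sum_{\text{active }(f,j,v)}\eta_je^{\eta_jv}x_{t,f}$.
> 2. PREDICT $\hat y_t=r_t$ clipped to $[-N^2,N^2]$, and RECEIVE $c_t$.
> 3. SET $g_t=0$ if $|r_t|>N^2$ and $c_tr_t>0$. Otherwise SET $g_t=c_t$.
> 4. UPDATE each token with $x_{t,f}\ne0$ by $v\leftarrow v+g_tx_{t,f}-\eta_j$.
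> 5. PROMOTE each hidden token with $v\ge\lambda_j$: replace it by ENTER$(f,j+1)$.
> 6. REMOVE each token that has spent $T_j$ rounds at a level $j<J$.
> 7. For each $f$ with $x_{t,f}\neq0$ and each $j<J$, call ENTER$(f,j)$ an independent Poisson$(q_j)$ number of times. These calls are *births*.

*Figure 1. Learning over the ℓ₁-ball in small memory.*

Sampling occurrences and then tracking them goes back to Estan and Varghese (2002). Separating the samples that influence an algorithm from those that do not is an idea of Peng and Rubinstein (2023). The term $-\eta_j$ is a second-order correction as in Cesa-Bianchi et al. (2007), and the clipping rule is in the spirit of Cutkosky and Orabona (2018).

Throughout we write $d(r)=\min\{r^2,r\sqrt k\}$.

**Theorem 2.** *With probability at least $1-N^{-4}$, the algorithm never holds more than $\tilde O(kT/\lambda^2+d(T/\lambda))$ tokens, and for all $\mathbf u$ with $\|\mathbf u\|_1\le N^2$,*

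$$\mathrm{Reg}(\mathbf u)\le1+\sum_i|u_i|\left(2h^3\lambda+V_i/\lambda\right).$$

We prove the regret bound here and the bound on tokens in Sec. 4. Define

$$G_f(I)=\sum_{t\in I}g_tx_{t,f},\qquad A_{f,j}(I)=G_f(I)-\eta_jV_f(I).$$

A token that enters level $j$ at the end of round $s$ has score $A_{f,j}((s,t])$ after the update of round $t$. Our first lemma shows that active tokens never come close to their thresholds.

**Lemma 1.** *Suppose there are at most $N^2$ births. Then an active token at level $j$ always has score at most $\lambda_j/2$. Moreover, if $\|\mathbf u\|_1\le N^2$, then $\mathrm{Reg}(\mathbf u)\le1+\sum_i|u_i|\,|\sum_tg_tx_{t,i}|$.*

*Proof.* Let $\Phi=N^{-2}\sum_{\text{active}}e^{\eta_jv}$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, step 4 increases $\Phi$ by at most $g_tr_t$. Removals decrease $\Phi$. Each birth leads to at most one activation, so activations add at most 1 in total. Therefore, after the update of round $t$,

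$$0\le\Phi\le1+\sum_{s\le t}g_sr_s. \tag{2}$$

Step 3 ensures that $g_sr_s\le N^2$. Every active token thus satisfies $e^{\eta_jv}\le N^6$, and $\eta_j\lambda_j=h\ge14\ln N$ gives the first claim.

Next, $c_t(\mathbf u\cdot\mathbf x_t-\hat y_t)\le g_t(\mathbf u\cdot\mathbf x_t-r_t)$. Without clipping this is an equality. With clipping and $c_tr_t>0$, the left side is non-positive and the right side is zero. With clipping and $c_tr_t\le0$, it follows from $c_t\hat y_t\ge c_tr_t$. We sum over $t$ and use $\sum_tg_tr_t\ge-1$ from Eq. (2). □

It remains to bound $G_f((0,T])$. The next lemma is deterministic. It says that a feature that accumulates a large gradient offers many chances for a token to climb to the top level.

Fix $f$ and a sequence $g_1,\dots,g_T\in[-1,1]$, and drop $f$ from the subscripts. Suppose there is a first round $t^*$ with $A_{J-1}((0,t^*])\ge\lambda_J$. For $t\le t^*$, we say that $(t,j)$ *succeeds* if a token of $f$ that enters level $j$ at the end of round $t$, and is hidden at every level below $J$, reaches level $J$ by the end of round $t^*$.

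**Lemma 2.** *The sum of $q_j$ over the succeeding pairs $(t,j)$ with $j<J$ and $x_{t,f}\ne0$ is at least $h/2$.*

*Proof.* Call $I\subseteq(0,t^*]$ a *$j$-ramp* if $A_j(I)\ge(h-2)\lambda_j$ and $(t,j+1)$ succeeds for all $t\in I$. The interval $(0,t^*]$ is a $(J-1)$-ramp. We subdivide it recursively.

Given a $j$-ramp $(s,e]$, put $t_0=s$. For $1\le r\le h-2$, let $t_r$ be the first round with $A_j((s,t_r])\ge r\lambda_j$. The *pieces* of the ramp are $I_r=(t_{r-1},t_r]$ for $1\le r\le h-4$. A round adds at most 1 to $A_j$, so

$$A_j(I_r)\ge\lambda_j-1,\qquad A_j((t,t_{r+2}])\ge2\lambda_j-1\ge\lambda_j\quad\text{for }t\in I_r.$$

Call $I_r$ *slow* if $t_{r+2}-t_{r-1}>T_j$. If $I_r$ is not slow, a hidden token entering level $j$ at any $t\in I_r$ is promoted inside the ramp before it expires. Hence $(t,j)$ succeeds.

Call a piece *dense* if it is not slow and $V(I_r)\ge h^{2j+1}$. At level 0 every piece is slow or dense, since $V(I_r)\ge A_0(I_r)\ge h^2-1$. At a level $j\ge1$, a piece that is neither slow nor dense has $\eta_{j-1}V(I_r)\le\lambda_{j-1}$, and so

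$$A_{j-1}(I_r)\ge\lambda_j-1-\lambda_{j-1}\ge(h-2)\lambda_{j-1}.$$

Such a piece is a $(j-1)$-ramp, and we subdivide it in turn. The ramps produced at any one level are disjoint.

Give mass $\lambda_{j+1}$ to each $j$-ramp and mass $\lambda_j$ to each of its pieces. The initial mass is $\lambda_J$. At each level, passing from ramps to pieces loses a $4/h$ fraction of the mass, hence at most $4\lambda_J/h$. A round lies in at most three of the intervals $(t_{r-1},t_{r+2}]$ of level $j$. There are thus at most $3T/T_j$ slow pieces at that level, of total mass at most $3\lambda_J/h$. The dense pieces of all levels therefore have mass at least $\lambda_J(1-7J/h)\ge\lambda_J/2$.

A dense piece of level $j$ contributes at least $q_jh^{2j+1}=h\lambda_j/\lambda_J$ to the sum in the lemma. Adding these contributions gives $h/2$. □

The sequence $g_t$ depends on the tokens, so Lemma 2 cannot be applied directly. Hidden tokens let us remove this dependence.

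**Lemma 3.** *For each $f$, the probability that $t^*$ exists and no token of $f$ reaches level $J$ by the end of round $t^*$ is at most $N^{-6}$.*

*Proof.* Draw all the activation coins of a token at its birth. Call the token *silent* if they make it hidden at every level below $J$. This has probability at least $1-J/h\ge13/14$. By Poisson thinning, the silent births of $f$ are independent of all other births and their coins.

Consider the run in which the silent births of $f$ are omitted, and condition on it. It fixes a sequence $g_t$. If $t^*$ exists for that sequence, Lemma 2 shows that the number of silent births of $f$ at succeeding pairs is Poisson with mean at least $13h/28\ge6\ln N$. This number is zero with probability at most $N^{-6}$.

Hidden tokens affect neither the predictions nor other tokens. On the event in the lemma, the true run and the modified run therefore have the same $g_t$ through round $t^*$. A silent birth at a succeeding pair would then have reached level $J$ in the true run. So there was no such birth. □

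Suppose there are at most $N^2$ births and that the event of Lemma 3 occurs for no $f$. If $t^*$ does not exist for $f$, then $G_f((0,T])\le\lambda_J+\eta_{J-1}V_i$. Otherwise a token of $f$ enters level $J$ at some $t\le t^*$ and stays active. Then $A_{f,J-1}((0,t])\le\lambda_J+1$, and Lemma 1 gives $A_{f,J}((t,T])\le\lambda_J/2$. In both cases

$$G_f((0,T])\le2\lambda_J+\eta_{J-1}V_i\le2h^3\lambda+V_i/\lambda.$$

This holds for both signs of feature $i$, so Lemma 1 yields the regret bound of Theorem 2.

## 4. Bounding the Memory

Active tokens are a random sample of the tokens entering a level, and none of them approaches the threshold. If the $g_t$ were fixed in advance, it would follow at once that few hidden tokens are promoted. To handle adaptive $g_t$ we show that, at the relevant resolution, they can produce only a few different tables of partial sums. The proof combines Maurey's sampling method (Pisier, 1981; Zhang, 2002) with a direct encoding of the frequent features.

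**Lemma 4.** *Let $\delta>0$ and $1\le r\le T$, and let $E$ be an interval of at most $r\delta$ rounds. There is a family $\mathcal C$ of tables $\hat G$, depending only on the examples, with $\ln|\mathcal C|=\tilde O(d(r))$ and the following property. For every $(g_t)\in[-1,1]^E$, some $\hat G\in\mathcal C$ satisfies $|\hat G_f(I)-G_f(I)|\le\delta$ for all $f$ and all intervals $I\subseteq E$.*

*Proof.* Each $I\subseteq E$ is a disjoint union of at most $h$ dyadic intervals. It suffices to describe $\sum_{t\in B}g_t\mathbf x_t$, for each dyadic $B\subseteq E$, to within $\delta'=\delta/h$ in every coordinate. Let $r_B=|B|/\delta'$. If $r_B\le1$, we use the zero vector.

Otherwise let $H=\min\{|B|,\delta'\sqrt k\}$, so that $H\ge\delta'$ and $|B|H/\delta'^2=d(r_B)$. Call a coordinate *frequent* if it is non-zero in more than $H$ rounds of $B$. If $H=|B|$, no coordinate is frequent. If $H<|B|$, at most $k|B|/H=r_B\sqrt k=d(r_B)$ are. We round the sum in each frequent coordinate to a multiple of $\delta'$, at a cost of $O(\ln N)$ bits each.

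For the other coordinates, draw $s=\lceil h\,d(r_B)\rceil$ independent pairs $(t,\zeta)$, where $t$ is uniform in $B$ and $\zeta=\pm1$ has mean $g_t$. The vector $(|B|/s)\sum\zeta\mathbf x_t$ is an unbiased estimate of the sum. In an infrequent coordinate its variance is at most $|B|H/s$, and its centered terms are bounded by $2|B|/s$. By Bernstein's inequality, the error there exceeds $\delta'$ with probability at most $2e^{-s/(4d(r_B))}<1/n$. Some list of $s$ pairs is therefore accurate in all infrequent coordinates, and it takes $O(s\ln N)$ bits to write down.

Thus $B$ costs $\tilde O(d(r_B))$ bits. Since $d(z)/z$ is non-decreasing, the dyadic intervals of one length satisfy $\sum_Bd(r_B)\le d(hr)\le h^2d(r)$. There are at most $h$ lengths. □

Split time into *epochs* of $T_j$ rounds, separately for each level $j<J$.

**Lemma 5.** *There is a number $P=\tilde O(d(T/\lambda))$ such that the following holds for each level $j<J$ and each epoch. With probability at least $1-e^{-h}$, either there are more than $N^2$ births, or at most $P$ of the tokens entering level $j$ in that epoch are promoted.*

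*Proof.* Let $E$ consist of the epoch and its successor, and let $\delta=\lambda_j/5$. Then $|E|\le4T\lambda_j/(h\lambda)\le\delta T/\lambda$, so Lemma 4 applies with $r=T/\lambda$. Choose an integer $P=\tilde O(d(T/\lambda))$ that is at least $h(\ln|\mathcal C|+h)$ for all levels and epochs.

Fix $\hat G\in\mathcal C$. Consider a token of $f$ that enters level $j$ at a round $s$ of the epoch. Call it *marked* if

$$\hat G_f((s,e])-\eta_jV_f((s,e])\ge3\lambda_j/4\quad\text{for some }e\in(s,\min\{s+T_j,T\}].$$

This depends only on $f$ and $s$, which are known before the token's activation coin is tossed. The probability that at least $P$ marked tokens enter and the first $P$ are all hidden is therefore at most $(1-1/h)^P$. By a union bound, with probability at least $1-e^{-h}$ this happens for no $\hat G\in\mathcal C$.

Now take the table that approximates the realized $g_t$. Every promoted token is marked, since $\lambda_j-\delta>3\lambda_j/4$. If there are at most $N^2$ births, Lemma 1 shows that no active token is marked, since $\lambda_j/2+\delta<3\lambda_j/4$. All marked tokens are then hidden, so there are fewer than $P$ of them. □

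*Proof of Theorem 2.* A token at a level $j<J$ entered that level during the last $T_j$ rounds. The number born there in that period is Poisson with mean at most $2kT_jq_j\le4hkT/\lambda^2$. The tokens promoted into level $j$ in that period come from $O(h)$ epochs of level $j-1$, so they number $O(hP)$. Level $J-1$ has a single epoch, so at most $P$ tokens ever reach level $J$.

A Poisson variable with mean $\nu$ exceeds $6\nu+2h$ with probability at most $e^{-h}$. We apply this to each level and round, and to the total number of births, whose mean is at most $N$. A union bound over these events and those of Lemmas 3 and 5 gives failure probability less than $N^{-4}$. Summing over the levels gives the bound on tokens. □

## 5. Efficient Updates for Sparse Examples

One feature may own many tokens, so we do not update them one at a time. We use instead the global shift and the augmented search tree of Duchi et al. (2008).

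For each pair $(f,j)$ we keep one balanced tree of hidden tokens and a separate one of active tokens. Empty trees are discarded, and the others are found through a search tree keyed by $(f,j)$. Each tree has a shift $\Theta$ and stores the values $v-\Theta$. Each node of an active tree also stores the sum of $e^{\eta_j(v-\Theta)}$ over its subtree.

Step 1 then reads $O(J)$ roots per non-zero entry of $\mathbf x_t$, and step 4 changes $O(J)$ shifts per entry. The tokens to be promoted are the largest in their trees. The tokens to be removed are at the front of a list, one per level, ordered by time of entry. Each birth causes $O(J)$ tree operations in all, and each non-zero entry causes $O(1)$ births in expectation. The expected total time is $\tilde O(T+\sum_t\|\mathbf x_t\|_0)$.

Words of $O(\ln N)$ bits suffice. We round $c_t$ and the entries of $\mathbf x_t$ toward zero to multiples of $N^{-4}$, which changes the regret by $O(1)$. Scores and shifts are then stored exactly. Exponentials are kept in floating point, and subtree sums are always recomputed from the children. These sums have positive terms, so their relative error can be kept below $N^{-10}$. By induction $\Phi\le N^4$, the computed $r_t$ is accurate to within $1/T$, and Eq. (2) holds with 2 in place of 1. The computed $r_t$ still depends only on active tokens, as Lemma 3 requires. Each random variable can be drawn to within total variation $N^{-10}$ in polylogarithmic time.

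Finally, if the number of tokens ever exceeds the bound of Theorem 2, the learner discards its state and predicts zero from then on. We always have $\mathrm{Reg}(\mathbf u)\le2N^3$ for $\|\mathbf u\|_1\le N^2$, so failures add $O(1)$ to the expected regret. We obtain a learner with a worst-case memory bound of

$$\tilde O\!\left(\frac{kT}{\lambda^2}+d\Big(\frac T\lambda\Big)\right)\text{ bits}\qquad\text{and}\qquad\mathbb E\,\mathrm{Reg}(\mathbf u)\le\tilde O\Big(1+\sum_i|u_i|(\lambda+V_i/\lambda)\Big). \tag{3}$$

## 6. Learning over Symmetric Sets

We now prove Theorem 1(a). We split vectors into groups of entries of comparable rank, much as level sets are used for sketching symmetric norms (Błasiok et al., 2017).

Sort the entries of $\mathbf x\in X$ by decreasing absolute value. By symmetry, the $K$th largest is at most $\alpha(K)$. Grouping the ranks in $[K,2K)$ for each power of two $K\le n$, and doing the same for $\mathbf u\in W$, gives

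$$\mathbf x=\sum_K\alpha(K)\,\mathbf x^K,\qquad\mathbf u=\sum_M\beta(M)\,\mathbf u^M.$$

Here $\mathbf x^K$ is $K$-sparse, $\mathbf u^M$ is $M$-sparse, and all their entries lie in $[-1,1]$.

For each pair $(K,M)$ with $\alpha(K)\beta(M)>0$ we run an independent learner on the examples $\mathbf x_t^K$. We predict $\hat y_t=\sum_{K,M}\alpha(K)\beta(M)\hat y_t^{K,M}$ and give the same $c_t$ to every learner. Then $\mathrm{Reg}(\mathbf u)$ is the sum of their regrets against the vectors $\mathbf u^M$, weighted by $\alpha(K)\beta(M)$. There are $O(\ln^2N)$ pairs, so the following lemma completes the proof.

**Lemma 6.** *Let $\rho=R_S/(\alpha(K)\beta(M))$. For $K$-sparse examples in $[-1,1]^n$, there is a learner with $\tilde O(S)$ bits and the running time of Theorem 1(a) such that $\mathbb E\,\mathrm{Reg}(\mathbf u)\le\tilde O(\rho)$ for each fixed $M$-sparse $\mathbf u\in[-1,1]^n$.*

*Proof.* By Eq. (1) and the monotonicity properties of $\alpha$ and $\beta$, each triple $(b,k,m)$ of powers of two with $bk\le K$ and $bm\le n$ gives

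$$\rho\ge b\,\min\{1,M/(bm)\}\,F(k,m). \tag{4}$$

In particular $\rho\ge1$. The triple $(1,K,2S)$ gives

$$\rho\ge\frac{MT\sqrt{\min\{K,2S\}}}{2S}\qquad\text{if }M\le S. \tag{5}$$

Predicting zero has regret at most $T\min\{K,M\}$. We may therefore assume that $\rho<T\min\{K,M\}/2$.

Suppose first that $K\le M$. We claim that

$$\rho\ge\sqrt{KMT/2},\qquad\text{and}\qquad\rho\ge T\sqrt{KM/(2S)}\ \text{ if }M>S. \tag{6}$$

If $M\le T$, the first inequality comes from the triple $(1,K,M)$. For the rest, note that the triple $(b,K/b,M/b)$ gives $\rho\ge T\sqrt{bK}$ whenever $M/b\ge T$ or $M/b>S$. Our assumption on $\rho$ rules out $b=K$ in such a triple. For the first inequality with $M>T$, take the largest power of two $b\le\min\{K,M/T\}$. For the second, take $b=\min\{K,M/(2S)\}$.

*Case 1: $K\le M\le S$.* Run Fig. 1 with $\lambda=\rho/M$. Eq. (6) and our assumption imply $M<KT/2$, so $1\le\sqrt{KT/(2M)}\le\lambda\le T$. Eqs. (6) and (5) give $KT/\lambda^2\le2S$ and $T\sqrt K/\lambda\le2S$. Since $\sum_i|u_i|V_i\le KT$, Eq. (3) gives memory $\tilde O(S)$ and regret $\tilde O(M\lambda+KT/\lambda)=\tilde O(\rho)$.

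*Case 2: $K\le M$ and $M>S$.* Hash the features into $S$ buckets with random signs, using four-wise independent hash functions. The resulting linear map $\Pi$ satisfies (Charikar et al., 2002; Weinberger et al., 2009)

$$\mathbb E\|\Pi\mathbf x\|_2^2=\|\mathbf x\|_2^2,\qquad\mathbb E(\Pi\mathbf u\cdot\Pi\mathbf x-\mathbf u\cdot\mathbf x)^2\le2\|\mathbf u\|_2^2\|\mathbf x\|_2^2/S.$$

Predict $\mathbf w_t\cdot\Pi\mathbf x_t$, where $\mathbf w_t=\eta\sum_{s<t}c_s\Pi\mathbf x_s$ and $\eta=\sqrt{M/(KT)}$. With inputs rounded as in Sec. 5, this takes $\tilde O(S)$ bits. Telescoping $\|\mathbf w_t-\Pi\mathbf u\|_2^2$ gives

$$\sum_tc_t(\Pi\mathbf u-\mathbf w_t)\cdot\Pi\mathbf x_t\le\frac{\|\Pi\mathbf u\|_2^2}{2\eta}+\frac\eta2\sum_t\|\Pi\mathbf x_t\|_2^2.$$

The expected regret is thus $O(\sqrt{KMT}+T\sqrt{KM/S})$, which is $O(\rho)$ by Eq. (6).

*Case 3: $K>M$.* Let $\epsilon=\rho/(MT)<1/2$. The triple $(M,1,1)$ gives $\epsilon\ge T^{-1/2}$. We also have $\epsilon\ge\sqrt{\min\{K,2S\}}/(2S)$. This is Eq. (5) if $M\le S$, and it follows from the triple $(M/(2S),2S,2S)$ otherwise. Hence

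$$\min\{\epsilon^{-2},\sqrt K/\epsilon\}\le2S. \tag{7}$$

Let $m$ be the largest power of two with $m\le M$ and $m<\epsilon^{-2}$. Put $b=M/m$ and $k=K/b>m$. Since $\tau(k,m)\ge mk/S$, Eq. (4) gives $\epsilon\ge\min\{m^{-1/2},\sqrt{k/(ST)}\}$. As $\epsilon<m^{-1/2}$, we conclude that

$$k/(\epsilon^2T)\le S. \tag{8}$$

Retain each coordinate with probability $1/b$, using one pairwise independent hash function for all rounds. Let $\mathbf u'$ be $b$ times the retained part of $\mathbf u$. Let $\mathbf x_t'$ be the retained part of $\mathbf x_t$, replaced by zero if it has more than $2k$ non-zero entries.

If $b=1$, nothing has changed. Otherwise $2m\ge\epsilon^{-2}$. The estimate $\mathbf u'\cdot\mathbf x_t$ of $\mathbf u\cdot\mathbf x_t$ is unbiased and has variance at most $bM=M^2/m$. By Chebyshev's inequality, the replacement by zero has probability at most $1/k$. Thus

$$\mathbb E|\mathbf u\cdot\mathbf x_t-\mathbf u'\cdot\mathbf x_t'|\le M/\sqrt m+M/k\le3\epsilon M.$$

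Run Fig. 1 on the examples $\mathbf x_t'$ with $\lambda=\epsilon T$. Once we condition on the hash function, these examples are fixed in advance and $\|\mathbf u'\|_1\le N^2$, so Eq. (3) applies. Eqs. (7) and (8) bound the memory by $\tilde O(S)$. Since $\mathbb E\|\mathbf u'\|_1\le M$ and $V_i/\lambda\le1/\epsilon\le\epsilon T$, the expected regret against $\mathbf u$ is $\tilde O(\epsilon MT)=\tilde O(\rho)$. □

## 7. A Matching Lower Bound

We next prove Theorem 1(b). Planting weakly informative coordinates and bounding the information that a small state gains per example is an established method (Shamir, 2014; Steinhardt & Duchi, 2015; Acharya et al., 2023). We need a version that covers all $k$ and $m$ and applies to arbitrary predictions.

Let $(b,k,m)$ attain the maximum in Eq. (1). Put $D=\max\{k,m\}$ and $\mu=\min\{k,m\}$, so that $km=\mu D$. It suffices to prove a lower bound of $\Omega(F(k,m)/\ln^2N)$ for $k$-sparse examples and $m$-sparse competitors in $\{-1,0,1\}^D$. Indeed, repeating each coordinate $b$ times and scaling by $\alpha(bk)$ and $\beta(bm)$ maps these vectors into $X$ and $W$. It multiplies inner products by $\Gamma=b\alpha(bk)\beta(bm)$, and we replace each loss $\ell(\cdot)$ by $\Gamma\ell(\cdot/\Gamma)$. If $\Gamma=0$ there is nothing to prove.

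Let $\Lambda=10\ln N$, and let the learner have $s\le S/(256\Lambda^2)$ bits. Set $Y=\Lambda\sqrt\mu$ and

$$\gamma=\frac1{2\sqrt\mu}\ \text{ if }m>S,\qquad\gamma=\min\left\{\frac1{2\sqrt\mu},\ \frac1{256\Lambda^2}\sqrt{\frac D{T\min\{k,S\}}}\right\}\ \text{ if }m\le S.$$

In both cases $\gamma\mu T\ge F(k,m)/(256\Lambda^2)$.

Draw $\theta\in\{-1,0,1\}^D$ with independent coordinates. Each is non-zero with probability $\pi=m/(2D)$ and then has a uniform sign. Split the coordinates into $D/k$ blocks of size $k$. On each round, independently, draw a uniform block $B$, a uniform label $y=\pm1$, and a vector $\boldsymbol\xi$ supported on $B$ whose entries there are independent signs with means $\gamma\theta_i$. The example is $\mathbf x=y\boldsymbol\xi$, and the loss is $\ell(a)=\max\{0,Y-ya\}$.

We bound the regret averaged over this distribution, so we may fix the learner's random tape. Let $\mathsf M_t$ be its state after round $t$. We measure what it has learned by

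$$Q_t=\sum_{i=1}^D\mathbb E\Big[\mathbb E[\theta_i\mid\mathsf M_t,\theta_{<i}]^2\Big].$$

Below we use Pinsker's inequality in the form $\|P-P'\|_1^2\le2\,\mathrm{KL}(P\|P')$.

**Lemma 7.** *For all $t\le T$, we have $Q_t\le\min\{2s,\ 2m\gamma\sqrt{T\min\{k,s\}/D}\}$.*

*Proof.* Each $\theta_i$ has mean zero and is independent of $\theta_{<i}$. Pinsker's inequality and the chain rule give $Q_t\le2\sum_iI(\theta_i;\mathsf M_t\mid\theta_{<i})=2I(\theta;\mathsf M_t)\le2s$.

For the second bound, fix $\theta$. Let $P_{i,\sigma}$ be the law of $(\mathsf M_1,\dots,\mathsf M_t)$ when $\theta_i$ is replaced by $\sigma\in\{-1,0,1\}$. Suppose that $\theta_i=0$ and $\sigma=\pm1$. The replacement multiplies the probability of a labeled example by $1+\sigma\gamma\xi_i$. It therefore multiplies the probability of the transition from $\mathsf M_{r-1}$ to $\mathsf M_r$ by $1+\sigma\gamma e_{r,i}$, where

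$$e_{r,i}=\mathbb E_\theta[\xi_{r,i}\mid\mathsf M_{r-1},\mathsf M_r].$$

We have $\mathbb E_\theta e_{r,i}=0$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. Hence $\mathrm{KL}(P_{i,0}\|P_{i,\sigma})\le\gamma^2\sum_{r\le t}\mathbb E_\theta e_{r,i}^2$.

Conditioning also on the block $B_r$ can only increase $\mathbb E_\theta e_{r,i}^2$. Given $B_r$ and $\mathsf M_{r-1}$, the $k$ non-zero entries of $\boldsymbol\xi_r$ are independent, so their mutual informations with $\mathsf M_r$ sum to at most $s$. Pinsker's inequality gives $\sum_{i:\theta_i=0}\mathbb E_\theta e_{r,i}^2\le\min\{k,2s\}$. Applying it once more, together with Cauchy–Schwarz, we get

$$\sum_{i:\theta_i=0}\|P_{i,\sigma}-P_{i,0}\|_1\le2\gamma\sqrt{DT\min\{k,s\}}. \tag{9}$$

Now let $\theta$ be random, and let $\theta_{-i}$ denote its coordinates other than $i$. By $|\theta_i|\le1$, Jensen's inequality and Bayes' rule,

$$Q_t\le\sum_i\mathbb E\big|\mathbb E[\theta_i\mid\mathsf M_1,\dots,\mathsf M_t,\theta_{-i}]\big|=\frac\pi2\sum_i\mathbb E\|P_{i,1}-P_{i,-1}\|_1.$$

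The laws $P_{i,\sigma}$ depend only on $\theta_{-i}$, and $\theta_i=0$ with probability $1-\pi\ge1/2$. The right side is therefore at most $\pi\sum_{\sigma=\pm1}\mathbb E\sum_{i:\theta_i=0}\|P_{i,\sigma}-P_{i,0}\|_1$. Eq. (9) completes the proof. □

By our choice of $\gamma$ and $s$, Lemma 7 gives $Q_t\le m/(128\Lambda^2)$. The first bound is used when $m>S$ and the second when $m\le S$. The next lemma turns this into a bound on the loss.

**Lemma 8.** *On every round the learner's expected loss is at least $Y-\gamma\mu/8$.*

*Proof.* Let $\mathsf M=\mathsf M_{t-1}$, and let $\phi(\mathbf x)$ be the prediction made in that state, clipped to $[-Y,Y]$. The loss is at least $Y-y\phi(\mathbf x)$. Averaging $y\phi(y\boldsymbol\xi)$ over $y$ gives an odd function of $\boldsymbol\xi$ bounded by $Y$. It has mean zero under the uniform law $U$ on $\{\pm1\}^B$. If $P$ is the law of $\boldsymbol\xi$ given $(\mathsf M,B)$, it follows that

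$$\mathbb E[y\phi(\mathbf x)]\le Y\,\mathbb E\|P-U\|_1\le Y\sqrt{2\,\mathbb E\,\mathrm{KL}(P\|U)}.$$

A sign with mean $e$ has divergence at most $e^2$ from a uniform sign. By the chain rule,

$$\mathbb E\,\mathrm{KL}(P\|U)\le\mathbb E\sum_{i\in B}\mathbb E[\xi_i\mid\mathsf M,B,\boldsymbol\xi_{<i}]^2.$$

Conditioning also on $\theta_{<i}$ can only increase the right side, and it turns the inner expectation into $\gamma\,\mathbb E[\theta_i\mid\mathsf M,\theta_{<i}]$. Each $i$ lies in $B$ with probability $k/D=\mu/m$, independently of $(\mathsf M,\theta)$. Hence $\mathbb E[y\phi(\mathbf x)]\le Y\gamma\sqrt{2\mu Q_{t-1}/m}\le\gamma\mu/8$. □

*Proof of Theorem 1(b).* Let $\mathbf u$ keep the first $m$ non-zero entries of $\theta$, or all of them if there are fewer. The count $L=\|\theta\|_0$ has mean $m/2$ and second moment at most $3m^2/4$. Since $\min\{L,m\}\ge L-L^2/(4m)$, we have $\mathbb E\|\mathbf u\|_0\ge m/4$. The margin $Z=y\,\mathbf u\cdot\mathbf x$ therefore satisfies $\mathbb EZ\ge\gamma\mu/4$.

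Given $\theta$ and $B$, the margin is a sum of at most $\mu$ independent signs and has mean at most $\sqrt\mu$. Hoeffding's inequality gives

$$\mathbb E\max\{0,Z-Y\}\le\mu e^{-(\Lambda-1)^2/2}\le\gamma\mu/16.$$

The loss of $\mathbf u$ is $Y-Z+\max\{0,Z-Y\}$, so its expectation is at most $Y-3\gamma\mu/16$. By Lemma 8, the regret averaged over our distribution is at least

$$\gamma\mu T/16\ge F(k,m)/(4096\Lambda^2).$$

This holds for every random tape, and hence for the randomized learner. Some fixed sequence then forces at least this regret. □

## 8. Examples

We close by deriving Table 1 from Eq. (1). We ignore the constant factors that come from rounding to powers of two.

For the ℓ₁-ball we have $b\beta(bm)=1/m$, so $b=1$ is optimal. The ratio $F(k,m)/m$ is largest at $m=1$ among $m\le S$, and at $m=2S$ among $m>S$. Thus for any symmetric $X$,

$$R_S\asymp\max_k\ \alpha(k)\left(\sqrt{T\min\{T,\max\{1,k/S\}\}}+\frac{T\sqrt{\min\{k,S\}}}{S}\right).$$

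The first term is the cost of finding one relevant feature. The second is the cost of being unable to store a good model.

For $k$-sparse examples, $\alpha$ equals 1 up to $k$ and 0 beyond it, which gives the first row. In a sufficiently large dictionary, regret of order $\sqrt T$ thus requires, and is attained with, about $k+\sqrt{kT}$ bits. EG may store $kT$ weights on the same data. For this row the algorithm of Fig. 1 suffices by itself, with $\lambda=\min\{R_S,T\}$. Its predictor is a clipped linear function with $\tilde O(S)$ non-zero weights. By Theorem 2, its guarantee holds for all ℓ₁ radii up to $N^2$ at once, even when the labels are chosen adaptively.

For examples in the ℓ_q-ball, $\alpha(k)=k^{-1/q}$. The choices $k=1$, $k=ST$ and $k=S$ dominate all others and give the second row. For documents normalized to unit Euclidean length the regret is $\tilde\Theta(\sqrt T+T/S)$, so about $\sqrt T$ bits suffice for optimal regret regardless of document length.

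For dual ℓ_p and ℓ_q balls, $b$ cancels and the objective in Eq. (1) is $k^{-1/q}m^{-1/p}F(k,m)$. We have $k^{-1/q}m^{-1/p}\sqrt{\min\{k,m\}}\le m^{-1/2}$, with equality at $k=m$. So the range $m>S$ contributes $T/\sqrt S$, and the range $k,m\le S$ contributes $\sqrt T$. For $m\le S<k$, the inequality $\min\{T,z\}\le T^{1-2/q}z^{2/q}$ bounds the objective by

$$T\,(ST)^{-1/q}\,m^{2/q-1/2},$$

and the choice $m=1$, $k=ST$ attains $T(ST)^{-1/q}$. If $q\ge4$, the bound is largest at $m=1$. If $q\le4$, it is largest at $m=S$, where it is at most $T\max\{T^{-1/2},S^{-1/2}\}$. This gives the third row. The memory needed for regret of order $\sqrt T$ is therefore $T^{\max\{1,\,q/2-1\}}$ up to polylogarithmic factors, for each fixed $q$. It equals the Euclidean value for $q\le4$ and is polynomially larger for $q>4$.

## References

Acharya, J., Canonne, C. L., Sun, Z., & Tyagi, H. (2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. *Advances in Neural Information Processing Systems 36*.

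Błasiok, J., Braverman, V., Chestnut, S. R., Krauthgamer, R., & Yang, L. F. (2017). Streaming symmetric norms via measure concentration. *ACM Symposium on Theory of Computing*.

Braverman, V., Garg, S., Wang, C., Woodruff, D. P., & Zhou, S. (2026). Online learning with limited information in the sliding window model. arXiv:2601.03533.

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, *66*, 321–352.

Charikar, M., Chen, K., & Farach-Colton, M. (2002). Finding frequent items in data streams. *International Colloquium on Automata, Languages and Programming*.

Cutkosky, A., & Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. *Conference on Learning Theory*.

Duchi, J., Shalev-Shwartz, S., Singer, Y., & Chandra, T. (2008). Efficient projections onto the ℓ₁-ball for learning in high dimensions. *International Conference on Machine Learning*.

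Estan, C., & Varghese, G. (2002). New directions in traffic measurement and accounting. *ACM SIGCOMM*.

Kivinen, J., & Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, *132*, 1–64.

Langford, J., Li, L., & Zhang, T. (2009). Sparse online learning via truncated gradient. *Journal of Machine Learning Research*, *10*, 777–801.

Peng, B., & Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. *IEEE Symposium on Foundations of Computer Science*.

Peng, B., & Zhang, F. (2023). Online prediction in sub-linear space. *ACM-SIAM Symposium on Discrete Algorithms*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *Advances in Neural Information Processing Systems 27*.

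Srinivas, V., Woodruff, D. P., Xu, Z., & Zhou, S. (2022). Memory bounds for the experts problem. *ACM Symposium on Theory of Computing*.

Steinhardt, J., & Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. *Conference on Learning Theory*.

Tai, K. S., Sharan, V., Bailis, P., & Valiant, G. (2018). Sketching linear classifiers over data streams. *ACM SIGMOD*.

Weinberger, K., Dasgupta, A., Langford, J., Smola, A., & Attenberg, J. (2009). Feature hashing for large scale multitask learning. *International Conference on Machine Learning*.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, *2*, 527–550.
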